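# Learning via Queries in Decidable Ordered Languages

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Gasarch, Pleszkoch and Solovay conjectured that no decidable query language lets a machine infer all recursive functions. We prove this for every decidable language containing $<$ that either defines arbitrarily sparse infinite sets or has finite VC dimension at large scales on some infinite definable set. The decision procedure is used only as a black box. The proof rests on a dichotomy for all decidable expansions of $(\mathbb N,<)$ and on a definable switching lemma. We also show that decidability cannot be relaxed to having a theory of low degree.

## 1) Introduction

A query inference machine (QIM) [9] asks first-order questions about an unknown recursive function and tries to converge to a program for it. The questions use a symbol for the function and the extra symbols of a language $L$. The classes that can be inferred in this way form $\mathrm{QEX}[L]$, and those that can be inferred from function values alone form EX. We follow the notation of [8]. In particular, $REC$ and $RECSET$ are the classes of recursive functions and sets, a subscript bounds mind changes, and queries about a set use a predicate $\mathcal A$.

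Gasarch and Smith [9] proved $REC\in\mathrm{QEX}[+,\times]$ and $REC\notin\mathrm{QEX}[S,<]$. Gasarch, Pleszkoch and Solovay [8] proved $REC\notin\mathrm{QEX}[+,<]$ and conjectured the same for all languages that are decidable in a suitable sense. They also asked for which languages one can effectively choose, between a query and its negation, one that has uncountably many solutions. Gasarch and Hird [7] later treated $[+,<]$ with the powers of a fixed base, by reduction to $\omega$-automata. Stephan [19] added oracles for the languages of successor, order and addition. These results depend on a specific quantifier elimination or on automata. Our aim is to argue from decidability itself.

Throughout, $L$ contains $<$ and may have infinitely many symbols. *Definable* means first-order definable in $(\mathbb N,L)$, without $\mathcal A$. We call $L$ *decidable* if the theory of this structure is decidable.

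**Definition:** A *family* $(Y_x)$ is a collection of sets defined by one formula with a tuple $x$ of parameters. A *bound* is a definable nondecreasing function $g$ with $g(u)>u$. A set is *$g$-sparse* if $g(u)<v$ for all its elements $u<v$. A decidable language is *admissible* if at least one of the following holds.

- (S) For every bound $g$ there is an infinite definable $g$-sparse set. We then say that $L$ *has scales*.
- (V) There is an infinite definable set $P$ such that, for every family of subsets of $\mathbb N$, there are $m$ and a bound $g$ for which the family shatters no $g$-sparse $m$-element subset of $P$.

Condition (V) holds for every language without the independence property, such as $[+,<]$ [11]. By Theorem 2 below, (S) holds for every decidable extension of Büchi arithmetic $[+,<,V_2]$. Proposition 11 gives a criterion that refers only to growth rates.

**Theorem 1.** Let $L$ be admissible. There are disjoint recursive sets $C$ and $D$, with $D$ infinite, and an algorithm that does the following. Given a query $q$, it returns a number $k$ and a truth table that computes the answer to $q$ from $A\cap[0,k]$, for every $A$ with $C\subseteq A\subseteq C\cup D$.

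Thus, on these sets, arbitrary questions are no stronger than questions about membership. The paper is arranged as follows.

- (Section 2) Every decidable language containing $<$ either codes the finite subsets of an infinite set or looks like a pure order at large scales. Admissibility is not needed here.
- (Sections 3 and 4) We prove Theorem 1 and solve the selection problem of [8] for admissible languages.
- (Section 5) For admissible $L$ we have $REC\notin\mathrm{QEX}[L]$, even with teams or with a non-high oracle.
- (Section 6) There is a language with scales and a low theory for which $REC\in\mathrm{QEX}[L]$.

We do not prove the conjecture for all decidable languages containing $<$, although we know of none that is not admissible.

Several ideas are borrowed. In connection with a question of Elgot and Rabin [5], Soprunov's preprint [18] states that every decidable expansion of $(\mathbb N,<)$ has a proper decidable expansion. One new predicate gives no bound on inference, and we do not use that theorem. The ideas of ranking definable trees and forcing along them, however, come from that work. It is well known that counting together with set quantifiers leads to undecidability (see [3]), and a related dividing line over the reals appears in [12]. The induction in Lemma 6 follows Furst, Saxe and Sipser [6], with definable restrictions in place of random ones. Section 4 combines the definable types of MacDowell and Specker [14], the use of indiscernibles by Baldwin and Benedikt [2], and Solovay's rounding functions [8].

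## 2) A Dichotomy for Decidable Languages

We order tuples by their maximum and then lexicographically, so least witnesses are definable. The maximum of an empty set or tuple is $0$. Every definable unary function lies below a bound. A family is *small* if its members have bounded finite size.

**Definition:** A *$g$-gap* of a set is a pair $u<v$ of consecutive elements with $v>g(u)$. We say that $L$ has *few gaps* if, for every family of subsets of $\mathbb N$, there are $N$ and a bound $g$ such that each member has at most $N$ $g$-gaps. We say that $L$ *codes finite sets on* $D$ if the finite subsets of $D$ form a family.

We use Trakhtenbrot's theorem [20]: the set of sentences true in some finite directed graph is r.e.-complete.

**Theorem 2.** A decidable language satisfies exactly one of the following.

- (I) It codes finite sets on some infinite definable set.
- (II) It has few gaps.

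In case (I) it has scales, and every infinite definable set has an infinite definable subset on which it codes finite sets.

*Proof:* Clearly (I) excludes (II). Suppose that a family witnesses the failure of (II), and let $\mathcal F$ be the family of nonempty finite initial segments of its members. We say that $t$ *extends* $s$ if $s$ is an initial segment of $t$. For $v>\max s$ write $s+v=s\cup\{v\}$.

Put $\mathcal F_0=\mathcal F$. Call $s\in\mathcal F$ *$k$-branching* if $s+v\in\mathcal F_k$ for infinitely many $v$. Let $\mathcal F_{k+1}$ consist of the members of $\mathcal F$ that have a $k$-branching extension. Each $\mathcal F_k$ is definable and closed under nonempty initial segments, and so $\mathcal F_{k+1}\subseteq\mathcal F_k$. Every member of $\mathcal F$ counts as $(-1)$-branching.

Only finitely many sets have maximum at most $u$. Hence for each $n$ there is a bound $g_n$ such that, for $0\le k\le n$ and $s\in\mathcal F$ with $\max s\le u$:

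1. if $s+v\in\mathcal F_k$ for some $v>g_n(u)$, then $s$ is $k$-branching;
2. if $s$ is $k$-branching, then $s+v\in\mathcal F_k$ for some $v\in(u,g_n(u)]$;
3. if $s\in\mathcal F_{k+1}$, then $s$ has a $k$-branching extension with maximum at most $g_n(u)$.

Put $h_n=g_n\circ g_n$. For $0\le k\le n$ we obtain two facts.

- (a) If an extension of $s$ in $\mathcal F$ has $k+1$ $g_n$-gaps starting at or above $\max s$, then $s\in\mathcal F_{k+1}$.
- (b) If $s$ is $k$-branching and $\max s\le u$, then $s$ has a $(k-1)$-branching proper extension $t$ with $t-s\subseteq(u,h_n(u)]$.

For (a), apply 1 to the gaps from right to left. For (b), apply 2 and then, if $k>0$, apply 3. We call the operation in (b) a *step at* $u$. By (a) and the choice of $\mathcal F$, every $\mathcal F_k$ is nonempty.

*Case 1: $\mathcal F_n=\mathcal F_{n+1}$ for some $n$.* Then the $n$-branching and $(n+1)$-branching sets coincide, and we call them branching. Fix a branching set $s_0$.

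Let $g$ be a bound. For $s\in\mathcal F_n$ define $s^+\in\mathcal F_n$ by adding one point. If $s$ is branching, add the least $v>g(\max s)$ with $s+v\in\mathcal F_n$. Otherwise take the branching extension $t$ of $s$ with least index, and add the first point of $t-s$.

Iterate this from $s_0$. The chosen $t$ does not change until a branching set is reached, so the resulting path contains infinitely many branching sets. The path is definable. It consists of the extensions $t\in\mathcal F_n$ of $s_0$ that extend $s^+$ whenever $s$ extends $s_0$ and is a proper initial segment of $t$. The maxima of its branching sets form an infinite $g$-sparse set. Hence $L$ has scales.

Scales can be found inside any infinite definable set $D$. Indeed, let $\nu(u)$ be the first point of $D$ above $u$. The image under $\nu$ of a $(g\circ\nu)$-sparse set is $g$-sparse.

So choose a definable $h_{n+1}$-sparse subset $d_0<d_1<\cdots$ of $D$ above $s_0$. A step takes a branching set to a branching set. For any finite $J$, steps at the points $d_j$ with $j\in J$ therefore give a member of $\mathcal F$ that meets $(d_j,d_{j+1})$ exactly when $j\in J$. Thus $L$ codes finite sets on $\{d_j\}$.

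*Case 2: $\mathcal F_n\ne\mathcal F_{n+1}$ for every $n$.* We show that $L$ is undecidable.

For $t,t'\in\mathcal F$, let $Y(t,t',u)$ be the set of $y\in t$ above $u$ whose successor in $t\cup t'$ belongs to $t'$. We claim that, for every $l\geq1$ and every bound $g$, this one family contains $g$-sparse $l$-element sets arbitrarily far out. Take an $l$-branching set and a number $u=p_1$ above it. Put $p_i'=g(h_l(p_i))$ and $p_{i+1}=h_l(p_i')$. Obtain $t$ by steps at $p_1,\dots,p_l$, and $t'$ by steps at $p_1',\dots,p_l'$. Then $Y(t,t',u)$ consists of the last points added to $t$ in the $l$ steps, which proves the claim.

Given $Y=\{y_0<\cdots<y_l\}$ and $0<j<l$, say that $t\in\mathcal F$ *marks* $y_j$ if $t$ misses $[y_{j-1},y_j]$ and meets $(y_j,y_{j+1})$.

Fix $n\ge1$ and put $m=n(n+1)$. By extending a member of $\mathcal F_n-\mathcal F_{n+1}$, choose an $(n-1)$-branching set $s\notin\mathcal F_{n+1}$. Choose also an $m$-branching set $s'$. Let $Y=\{y_0<\cdots<y_{2m}\}$ be an $h_m$-sparse set as in the claim, lying above $s$ and $s'$. Put $Z=\{y_1,y_3,\dots,y_{2m-1}\}$.

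Taking steps from $s'$, we can mark exactly any prescribed subset of $Z$. Taking steps from $s$, we can mark any subset of $Z$ of size at most $n$. No extension of $s$ marks more than $n$ points, because distinct marked points give distinct $g_m$-gaps and (a) applies.

Consequently, formulas with parameters, which do not depend on $n$, can define $Z$, quantify over its subsets, and say that a subset has at most $n$ elements. Identify $Z$ with $\{0,\dots,m-1\}$. We can then define $\{0,\dots,n-1\}$ and the relations $j=i+n$ and $j=i+n+1$. Quantifying over subsets gives congruence modulo $n$ and modulo $n+1$. For a further parameter $H\subseteq Z$ and $i,j<n$, draw an edge from $i$ to $j$ when
$$(\exists k\in H)\,[\,k\equiv i \pmod n\ \wedge\ k\equiv j\pmod{n+1}\,].$$
By the Chinese remainder theorem, every directed graph on $n$ vertices arises.

For arbitrary values of the parameters, the same formulas define a graph on a subset of the finite set $Y$. So a sentence has a finite model exactly when some parameters define a nonempty model of it. This contradicts Trakhtenbrot's theorem. $\boxtimes$

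For the rest of this section, assume that $L$ has few gaps. The next lemma says that values far beyond their arguments can occur in only boundedly many places.

**Lemma 3.** Let $(R_{x,u})$ be a family of subsets of $\mathbb N$, increasing in $u$, with $\sup_x|R_{x,u}|<\infty$ for each $u$. There are a bound $g$ and a small family $(S_x)$ such that
$$R_{x,u}\subseteq[0,g(u)]\cup\bigcup_{s\in S_x}[s,g(s)].$$

*Proof:* For any such family and any bound $h$ there is a bound $\lambda$ with the following property.

$(\star)$ If $v\le v'$ lie in $R_{x,u}$ with no $h$-gap between them, then $v'\le\lambda(\max(u,v))$.

Indeed, let $\lambda(t)$ be the maximum of $t+1$ and of all such $v'$ with $u,v\le t$ and $x$ arbitrary. This is definable. It is finite because $v'\le h^b(t)$, where $b=\sup_x|R_{x,t}|$.

Suppose first that $R_{x,u}=\{e(x,0),\dots,e(x,u)\}$, where $e$ is definable and nondecreasing in $u$. Choose $h$ so that the ranges of the functions $e(x,\cdot)$ have boundedly many $h$-gaps. Let $S_x$ consist of $e(x,0)$ and the right ends of these gaps. Given $v'\in R_{x,u}$, let $s$ be the last point of $S_x$ with $s\le v'$. If $s\ge u$, then $v'\le\lambda(s)$. Otherwise apply $(\star)$ to the last point $v\le\min(u,v')$ of $R_{x,u}$, which gives $v'\le\lambda(u)$. This settles the special case.

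In general, choose $h$ and $N$ so that each $R_{x,u}$ has at most $N$ $h$-gaps, and take $\lambda$ from $(\star)$. Define
$$e_1(x,u)=\max R_{x,u},\qquad e_{i+1}(x,u)=\max\{v\in R_{x,u}:\lambda(v)<e_i(x,u)\}.$$
Each $e_i$ is nondecreasing in $u$. The special case gives a bound $g_0$ and a small family $(S^0_x)$ that serve for all of $e_1,\dots,e_{N+1}$.

Let $v\in R_{x,u}$ with $v>u$. If $e_{N+2}\ge v$, then $(\star)$ puts an $h$-gap between $e_{i+1}$ and $e_i$ for every $i\le N+1$, which is impossible. So $e_{i+1}<v\le e_i$ for some $i\le N+1$, and hence $v\le e_i\le\lambda(v)$.

If $e_i\le g_0(u)$, then $v\le g_0(u)$. Otherwise $s\le e_i\le g_0(s)$ for some $s\in S^0_x$. Let $s'$ be least with $\lambda(s')\ge s$. Then $s'\le v\le g_0(\lambda(s'))$. Take $g=g_0\circ\lambda$ and $S_x=\{s':s\in S^0_x\}$. $\boxtimes$

The following lemma passes from one variable to several. We state it abstractly because it is used twice.

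**Definition:** A *probe sequence* is a sequence $I_0<I_1<\cdots$ of nonempty finite sets. Put $m_n=\max I_n$. Its *cells* are $J_0=[0,m_0]$ and $J_n=(m_{n-1},m_n]$. Indices $n,n'$ are *$S$-alike* if $S$ misses $J_n$, $J_{n'}$ and all cells between them.

Let $(W_x)$ be a family of subsets of $\mathbb N^c$. The sequence is *homogeneous* for $(W_x)$ over $(S_x)$ if, for every $x$,
$$W_x\text{ meets }I_{n_1}\times\cdots\times I_{n_c}\iff W_x\text{ meets }I_{n'_1}\times\cdots\times I_{n'_c}$$
whenever both index tuples are strictly increasing and $n_i,n_i'$ are $S_x$-alike for all $i$.

Fix a collection of conditions on probe sequences, any two of which follow from a third. A statement holds for *sufficiently good* sequences if it follows from one of these conditions.

**Lemma 4.** Assume the following.

(H) For each family $(Y_x)$ of subsets of $\mathbb N$ there are a small family $(T_x)$ and a family $(Y^*_x)$ with this property. For every bound $g$, all sufficiently good sequences satisfy
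$$I_n\text{ meets }Y_x\iff v\in Y_x^*$$
whenever $n\ge1$, $v\le g(m_{n-1})$ and $T_x\cap(v,m_n]=\emptyset$.

Then for each family $(W_x)$ of subsets of $\mathbb N^c$ there is a small family over which all sufficiently good sequences are homogeneous.

*Proof:* We use induction on $c$, the case $c=0$ being trivial. For $w\in\mathbb N^{c-1}$ put $Y_{x,w}=\{z:(w,z)\in W_x\}$, and take $T_{x,w}$ and $Y^*_{x,w}$ from (H). Apply Lemma 3 to $R_{x,u}=\bigcup_{\max w\le u}T_{x,w}$, obtaining $g$ and $S^0_x$. Add $0$ to $S^0_x$, and define
$$W'_{x,s}=\{w:g(\max(w,s))\in Y^*_{x,w}\}.$$

Let $n_1<\cdots<n_c=n$, and suppose that $S^0_x$ misses $J_n$. Let $s$ be the last point of $S^0_x$ below $J_n$. For $w\in I_{n_1}\times\cdots\times I_{n_{c-1}}$ put $v=g(\max(w,s))$. Then $v\le g(m_{n-1})$. By Lemma 3, every point of $T_{x,w}$ is at most $v$ or greater than $m_n$. So, for sufficiently good sequences, $I_n$ meets $Y_{x,w}$ exactly when $w\in W'_{x,s}$. Therefore
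$$W_x\text{ meets }\prod_{i\le c}I_{n_i}\iff W'_{x,s}\text{ meets }\prod_{i<c}I_{n_i}.$$

Replacing $n_c$ by an $S_x^0$-alike index does not change $s$. Let $(S'_{x,s})$ be given by induction for $(W'_{x,s})$. Then $S_x=S^0_x\cup\bigcup_{s\in S^0_x}S'_{x,s}$ is as required. $\boxtimes$

A sequence of intervals $I_n=[l_n,m_n]$ is *$g$-wide* if $g(l_n)\le m_n$ and $g(m_n)<l_{n+1}$ for all $n$.

**Theorem 5.** Suppose that $L$ has few gaps. For every family $(W_x)$ of subsets of $\mathbb N^c$ there are a bound $g$ and a small family over which every $g$-wide sequence is homogeneous.

*Proof:* We verify (H) for the conditions "$g$-wide". Choose $h$ so that the sets $Y_x$ have boundedly many $h$-gaps. Let $T_x$ consist of the ends of these gaps, together with the minimum and maximum of $Y_x$ when they exist. Let $Y_x^*$ be the set of $v$ such that $Y_x$ meets $(v,h(v)]$.

Take an $(h\circ g)$-wide sequence, and $n,v$ as in (H). Then $h(v)<l_n$. If $Y_x$ misses $(v,m_n]$, both sides of (H) are false. Otherwise let $y$ and $y'$ be its first and last points there. Neither belongs to $T_x$. So $y$ has a predecessor in $Y_x$, which is at most $v$, and hence $y\le h(v)$. Also $y'$ has a successor in $(m_n,h(y')]$. Thus $h(y')>m_n\ge h(l_n)$, and $y'\in I_n$. Both sides are true. $\boxtimes$

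**Note:** For decidable $L$ these constructions are effective. That a given formula defines a bound, and that a given family has at most $N$ gaps for it, is expressed by a sentence of $L$. So such data can be found by search. The same applies to infinite sparse sets when $L$ has scales.

## 3) Decidability Results

In this section $L$ is decidable and has scales. Formulas may now contain $\mathcal A$, and we identify sets with their characteristic functions.

**Definition:** A *cube* is a pair $(C,D)$ of disjoint definable sets with $D$ infinite. Its *members* are the sets $A$ with $C\subseteq A\subseteq C\cup D$. A *subcube* is a cube all of whose members belong to the given one.

A formula $\psi(x)$ is *local* on a cube if, for all members of the cube, it is equivalent to one Boolean combination of $L$-formulas and atoms $\mathcal A(t(x))$, where each $t$ is a definable function. This property passes to subcubes.

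**Lemma 6 (switching lemma).** Suppose that $L$ has few gaps. Given a cube and a formula, one can compute a subcube on which the formula is local, together with its local form.

*Proof:* Atomic formulas are local, and Boolean operations preserve locality. Call
$$\beta(x):\quad(\exists w\in W_x)\bigwedge_{i=1}^c\mathcal A(w_i)=\varepsilon_i$$
a *basic formula of width $c$*, where $(W_x)$ is a family of subsets of $\mathbb N^c$ and the $\varepsilon_i$ are fixed bits. By disjunctive normal form, an existential quantifier applied to a local formula gives a disjunction of basic formulas. Finitely many formulas can be treated by passing to successive subcubes. So it suffices to treat $\beta$, which we do by induction on $c$, for all cubes at once. Width $0$ is trivial.

Let the cube be $(C,D)$. Split $\beta$ according to the order type of $w$ and according to which coordinates lie in $D$. A literal at a coordinate outside $D$ is an $L$-formula, and literals at equal coordinates either merge or contradict each other. Hence we may assume that $W_x$ consists of strictly increasing tuples from $D$.

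Take $g$ and $(S_x)$ from Theorem 5, with $0\in S_x$. Enlarge $g$ so that every interval $[u,g(u)]$ meets $D$. Let $E$ be an infinite definable $g^8$-sparse set, where exponents denote iteration. To each $e\in E$ attach the *group* of three intervals
$$[e,g(e)],\qquad[g^3(e),g^4(e)],\qquad[g^6(e),g^7(e)].$$
Together these intervals form a $g$-wide sequence.

Let $D'$ consist of the first point of $D$ in each middle interval. Let $C'$ consist of $C$ and all points of $D$ in third intervals. Every member of the subcube $(C',D')$ is $0$ at the points of $D$ in first intervals, and $1$ at those in third intervals.

Call a group *exceptional* for $x$ if one of its three cells meets $S_x$. There are boundedly many such groups. List their points of $D'$, with repetitions allowed, by definable functions $t_1(x),\dots,t_N(x)$. We claim that, on the subcube, $\beta(x)$ holds exactly when it has a witness $w$ such that, for some $i$, either

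1. $w_i\notin D'$, or
2. $w_i=t_j(x)$ for some $j$.

Indeed, take a witness of neither kind. Its coordinates lie in the middle intervals of $c$ distinct nonexceptional groups. In the $i$th of these groups choose the first interval if $\varepsilon_i=0$, and the third if $\varepsilon_i=1$. By homogeneity, $W_x$ meets the product of the chosen intervals. Since $W_x\subseteq D^c$, any tuple in this intersection is a witness of the first kind.

For fixed $i$, the existence of a witness of the first kind is a basic formula of width $c-1$, because the $i$th literal is determined by $C'$. For fixed $i$ and $j$, the existence of one of the second kind is the conjunction of $\mathcal A(t_j(x))=\varepsilon_i$ with a basic formula of width $c-1$. The induction hypothesis completes the proof. $\boxtimes$

Suppose next that $L$ codes finite sets on $D$. A *prefix of length $u$* is a pair $(u,A\cap[0,u])$ with $A$ a member of $(C,D)$. Formulas of $L$ can then quantify over prefixes. Call $\psi(x)$ *continuous* on the cube if, for some definable function $\ell$, an $L$-formula determines the truth value of $\psi(x)$ from $x$ and the prefix of length $\ell(x)$.

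**Lemma 7.** Given such a cube, its coding, and a formula, one can compute a subcube on which the formula is continuous, together with the formulas witnessing this.

*Proof:* Again only the step from a continuous $\psi(x,y)$ to $\exists y\,\psi$ needs attention. A prefix of length $u$ *forces* $x$ if it makes $\psi(x,y)$ true for some $y$ with $\ell(x,y)\le u$. It *settles* $x$ if it forces $x$ or no longer prefix extending it does. Both notions are definable. Every prefix extends to one that settles $x$, and further extensions still settle $x$.

For each $u$ there are $v>u$ and $H\subseteq D\cap(u,v]$ with the following property. If any prefix of length $u$ is continued by $C\cup H$ on $(u,v]$, the result settles every $x$ with $\max x\le u$. To find them, treat the finitely many pairs consisting of a prefix and an $x$ in turn, lengthening the common continuation each time. Let $v(u),H(u)$ be the least choice. It is definable.

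Take an infinite definable $D'\subseteq D$ that is sparse for a bound above $v$, and put $C'=C\cup\bigcup_{d\in D'}H(d)$. Let $A$ be a member of $(C',D')$, and let $d$ be the first point of $D'$ with $d\ge\max x$. The prefix of $A$ of length $v(d)$ settles $x$. So $\exists y\,\psi(x,y)$ holds exactly when this prefix forces $x$. $\boxtimes$

**Theorem 8.** Theorem 1 holds for every decidable language with scales.

*Proof:* Fix the alternative of Theorem 2 that holds for $L$. In case (I), its proof provides the coded subsets effectively. By Lemma 6 or Lemma 7, given a cube and a query, we can compute a subcube and a finite truth table that answers the query on that subcube.

List the queries as $q_0,q_1,\dots$ and start with $(C_0,D_0)=(\emptyset,\mathbb N)$. At stage $n$ we have a cube $(C_n,D_n)$ and points $d_0<\cdots<d_{n-1}$, which lie outside $C_n$ and below $D_n$.

For $F\subseteq\{d_0,\dots,d_{n-1}\}$, obtain $q_n^F$ from $q_n$ by replacing $\mathcal A(t)$ with $\mathcal A(t)\vee t\in F$. Compute a subcube $(C',D')$ and truth tables for all $2^n$ of these queries. Put
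$$d_n=\min D',\qquad C_{n+1}=C',\qquad D_{n+1}=D'-\{d_n\}.$$

Let $C=\bigcup_nC_n$ and $D=\{d_0,d_1,\dots\}$. These sets are disjoint. They are recursive because they are determined up to $d_n$ at stage $n$. Suppose that $C\subseteq A\subseteq C\cup D$, and let $F=A\cap\{d_0,\dots,d_{n-1}\}$. Then $A-F$ is a member of the cube $(C',D')$ of stage $n$. The answer to $q_n$ for $A$ is the answer to $q_n^F$ for $A-F$, which the tables provide. $\boxtimes$

## 4) Adding Scales

**Theorem 9.** Every admissible language is contained in a decidable language with scales.

*Proof:* We may assume that $L$ does not have scales. Then it has few gaps, and (V) holds for some $P$.

*Step 1: A definable type.* List the $L$-formulas as $\varphi_k(y,z)$, where $y$ is a tuple and $z$ is a single variable. We construct families $G_k(u)$ of nonempty sets, decreasing in both $k$ and $u$, such that $\varphi_k(y,\cdot)$ is constant on $G_{k+1}(u)$ whenever $\max y\le u$.

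Put $G_0(u)=P\cap(u,\infty)$. The *$u$-pattern* of $z$ is the list of truth values of $\varphi_k(y,z)$ for $\max y\le u$. A pattern is *live* if it is realized in $G_k(u')$ for every $u'$. There are finitely many $u$-patterns, so live ones exist, and each extends to a live $(u+1)$-pattern. Restrictions of live patterns are live. Hence the lexicographically least live patterns extend one another. Let $G_{k+1}(u)$ be the set of $z\in G_k(u)$ that realize the least live $u$-pattern. This is definable, since patterns can be named by numbers realizing them.

Call a sequence $b_0,b_1,\dots$ *$k$-good* if $b_{i+1}\in G_k(b_i)$ throughout. Subsequences of $k$-good sequences are $k$-good. We need two further facts.

- (a) For every $k$ and every bound $g$ there is $k'$ with $G_{k'}(u)\subseteq G_k(g(u))$ for all $u$. In particular, $k'$-good sequences are $g$-sparse.
- (b) For every $L$-formula $\chi(z_1,\dots,z_m)$ there is $k$ such that $\chi(b_1,\dots,b_m)$ has the same truth value for all $k$-good $b_0,\dots,b_m$.

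For (a), let $\varphi_j(y,z)$ say that $z\in G_k(g(y))$, and take $k'>j,k$. Then $\varphi_j(u,\cdot)$ is constant on $G_{k'}(u)$ and true on its nonempty subset $G_{k'}(g(u))$. For (b), write $\chi=\varphi_j(y,z_m)$. On $(j+1)$-good sequences it agrees with $(\exists z\in G_{j+1}(\max y))\,\varphi_j(y,z)$, so induction on $m$ applies.

*Step 2: Condition (H).* Regard infinite $k$-good sequences $(a_n)$ as probe sequences of singletons. Given $(Y_x)$, find $m$ and a bound as in (V) by search. Choose $k$ so that $k$-good sequences are sparse for this bound, and so that (b) holds for the $2^m$ formulas $\exists x\bigwedge_{i=1}^m Y_x(z_i)=\varepsilon_i$.

Put $b_0=0$. For as long as possible, let $b_{i+1}$ be the least $z\in G_k(b_i)$ with $Y_x(z)\ne Y_x(b_i)$. If $b_{2m}$ existed, every pattern $\varepsilon$ would occur on a subsequence of $b_1,\dots,b_{2m}$. By (b), the set $\{b_1,\dots,b_m\}$ would then be shattered. Hence the sets $T_x=\{b_0,b_1,\dots\}$ form a small family. Put $v$ in $Y_x^*$ if the last $b_i\le v$ lies in $Y_x$.

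Let $g,n,v$ be as in (H), and let $b_i$ be the last point of $T_x$ with $b_i\le v$. By (a), sufficiently good sequences have $a_n\in G_k(g(a_{n-1}))\subseteq G_k(b_i)$. If $Y_x(a_n)\ne Y_x(b_i)$, then $b_{i+1}\in(v,a_n]$, which is excluded. This proves (H).

*Step 3: The new language.* Put $a_0=0$ and $a_{n+1}=\min G_n(a_n)$. This sequence is recursive, and its tail from $a_k$ on is $k$-good. Call $n$ the *position* of $a_n$. Let $L'$ extend $L$ by the predicates $E_r=\{a_n:r\mid n\}$ for $r\ge1$, and put $E=E_1$.

Let $\lfloor v\rfloor$ be the last point of $E$ that is at most $v$, and let $\nu(v)$ be the first point of $E$ above $v$. A *term* is a composition of these two functions and $L$-definable functions.

We claim that for each $L$-formula $\varphi(x,z_1,\dots,z_c)$ one can compute finitely many $E$-valued terms $t(x)$ with the following property. For fixed $x$, the truth of $\varphi$ at $z\in E^c$ depends only on the order type of $z$ over the values of the terms.

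Apply Lemma 4 to the formulas obtained from $\varphi$ by identifying and permuting the $z_i$. This gives a number $k$ and a small family $(S_x)$. List the terms $a_0,\dots,a_k$ and, for each $s\in S_x$, the first point of $E$ that is at least $s$. Homogeneity proves the claim for tuples that avoid these values. For the other tuples use induction on $c$. For each $i$ and each listed term $t$, treat $z_i$ as a parameter, substitute $t(x)$ for it, and add the resulting terms to the list.

*Step 4: Elimination of quantifiers.* Call a formula *simple* if it is a Boolean combination of $L$-formulas and predicates $E_r$, applied to terms. We show that a simple formula $\psi(x,y)$, if it has a witness $y$, has one in a computable finite list of terms in $x$.

For each occurrence of $\lfloor t\rfloor$, $\nu(t)$ or $E_r(t)$, introduce variables $z,z'\in E$ with $z'=\nu(z)$ and $z\le t<z'$. Split into cases according to their positions modulo a common multiple $r$ of the moduli used. Then $\psi$ becomes a disjunction of formulas
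$$(\exists z\in E^c)\,[\alpha(z)\wedge\varphi(x,y,z)].$$
Here $\varphi$ is an $L$-formula, while $\alpha$ prescribes the positions modulo $r$ and requires certain pairs to be consecutive in $E$.

Apply Step 3 to $\exists y\,\varphi$. Mark position $0$ and the positions of the resulting terms. Among the $z$ satisfying $\alpha\wedge\exists y\,\varphi$, choose one with least sum of positions. Divide its positions into maximal runs of consecutive numbers. Suppose that a run contains no mark, and that the $r$ positions just below it are unmarked and unoccupied. Moving it down by $r$ then preserves both $\alpha$ and the order type, contrary to minimality.

It follows that every $z_i$ is within $c(r+1)$ positions of a mark. So $z$ belongs to a finite list of tuples of terms. The least $y$ satisfying $\varphi(x,y,z)$ is an $L$-definable function of $x$ and $z$, which gives the required list.

Thus every $L'$-formula is effectively equivalent to a simple one, and $L'$ is decidable. Moreover, each value of an $L'$-definable function is given by one of finitely many terms. By (a), every bound of $L$ lies below an iterate of $\nu$. The same therefore holds for every unary term, and for every bound $g$ of $L'$. If $g\le\nu^j$, then $E_{j+1}$ is $g$-sparse. $\boxtimes$

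Theorem 1 follows from Theorems 8 and 9.

**Corollary 10.** Let $L$ be admissible. Given a query $q$, one can effectively select one of $q$ and $\neg q$ that holds for continuum many sets.

*Proof:* Use Theorem 1 to select the one true of $C$. It remains true when any subset of $D$ lying above $k$ is added. $\boxtimes$

Admissibility can sometimes be read off from growth rates alone.

**Proposition 11.** Let $L$ be decidable, let $P$ be infinite and definable, and let $\nu(u)$ be the first point of $P$ above $u$. If every bound lies below an iterate of $\nu$, then $L$ is admissible.

*Proof:* Suppose that $L$ does not have scales, so that it has few gaps. Identify the elements of $P$ with their positions. By the hypothesis, there is $c\geq1$ such that no infinite definable subset of $P$ has all its elements more than $c$ apart. Put $p=c!$, and for $U\subseteq P$ let $V(U)=\{i:U(i)\ne U(i+p)\}$.

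If $i\in V(U)$, the word $U(i)\cdots U(i+p)$ has no period at most $c$, so its occurrences are more than $c$ apart. There are finitely many words of this length. Hence $V(U)$ is finite whenever $U$ is definable.

Let $(Y_x)$ be a family of subsets of $P$. Choose $h$ so that the sets $V(Y_x)$ have boundedly many $h$-gaps. Let $\lambda(i)$ be the supremum of $i$ and of those $j$ such that, for some $x$, both $i$ and $j$ lie in $V(Y_x)$ with no $h$-gap between them.

Suppose that $\lambda(i)$ is infinite. Consider the finite binary words that begin $Y_x$ for witnesses $x$ with arbitrarily large $j$. They form a definable tree without dead ends. Its leftmost path is a definable set $U$ with $V(U)$ infinite, a contradiction.

So $\lambda$ is a definable function, and $\lambda(i)-i$ is bounded by hypothesis. Therefore the sizes $|V(Y_x)|$ are at most some $b$. On each residue class modulo $p$, the set $Y_x$ changes value at most $b$ times. No set of more than $p(b+1)$ points is shattered, and (V) holds. $\boxtimes$

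This applies, for example, to decidable languages that define $\{2^{2^n}\}$ and only polynomially bounded functions, or that define the towers of twos and only elementarily bounded functions.

**Note:** If $+$ is in $L$ and all definable functions are linearly bounded, no set $P$ need be supplied. By [15], either $L$ is definable in $[+,<]$, or it defines an infinite set with unbounded differences between consecutive elements. In the latter case the first consecutive pair $u<v$ above $n$ with $v-u\ge n$ has $v\le cn$, for a constant $c$. So infinitely many consecutive pairs have $v\ge(1+1/c)u$, and their left ends serve as $P$.

## 5) REC $\notin$ QEX$[L]$

Let $L$ be admissible, and take $C$ and $D=\{d_0<d_1<\cdots\}$ from Theorem 1. For $B\subseteq\mathbb N$ put
$$\Gamma(B)=C\cup\{d_n:n\in B\}.$$
A query about the characteristic function of a set translates effectively into a query about the set.

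Let $\mathrm I$ be one of the criteria $\mathrm{EX}_a$, EX and BC [4], possibly with anomalies, teams [17] or a fixed oracle. Let $\mathrm{QI}[L]$ be its version with queries.

**Theorem 12.** For every class $\mathcal C$ of recursive sets,
$$\Gamma(\mathcal C)\in\mathrm{QI}[L]\iff\mathcal C\in\mathrm I\iff\Gamma(\mathcal C)\in\mathrm I.$$

*Proof:* Programs for $B$ and for $\Gamma(B)$ can be effectively converted into each other without increasing the number of errors. Converting a sequence of guesses adds no mind changes. The values of $B$ and $\Gamma(B)$ can also be computed from each other. This proves the second equivalence.

A QIM can ask for values, so it can simulate a passive machine. Conversely, by Theorem 1, a passive machine reading $B$ can answer any query about $\Gamma(B)$ after seeing finitely many values. It can therefore run a QIM on $\Gamma(B)$ and convert its guesses. $\boxtimes$

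**Corollary 13.** Let $L$ be admissible.

1. For every $n$, $RECSET\notin[1,n]\mathrm{QBC}[L]$. In particular, $REC\notin\mathrm{QEX}[L]$.
2. For every $a$, $\mathrm{EX}_{a+1}-\mathrm{QEX}_a[L]\ne\emptyset$.
3. A QIM using $L$ and an oracle $X$ can EX-infer $REC$ if and only if $X$ is high, that is, $\emptyset''\le_TX'$.

*Proof:* Passive inference of $RECSET$ gives passive inference of $REC$, by coding functions as their graphs. No finite team BC-infers $REC$ [17] (see [10] for one EX machine), so Theorem 12 gives part 1. Likewise, $REC$ is EX-inferable with oracle $X$ exactly when $X$ is high [1], which gives part 3. For part 2, apply Theorem 12 to the class of sets with at most $a+1$ elements, which lies in $\mathrm{EX}_{a+1}-\mathrm{EX}_a$. $\boxtimes$

## 6) REC $\in$ QEX$[L]$ for a Language of Low Degree

In view of Corollary 13, one might expect that a language which permits inference of $REC$ must have a high theory. This is false. Recall that every nonzero degree below $\mathbf 0'$ is hyperimmune [16]. This includes the nonzero low degrees.

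**Theorem 14.** If $X$ has hyperimmune degree, there is a language $L$ with scales whose theory is recursive in $X$ and for which $REC\in\mathrm{QEX}[L]$.

*Proof:* By [13], $X$ computes a set $Z$ that has an initial segment in every dense r.e. set of binary strings. In particular, $Z$ is infinite.

CONSTRUCTION

Put $s_0=\min Z$, and let $s_{k+1}$ be the first point of $Z$ above $s_k+k$. Label these points, in order, by the lexicographically ordered triples $(n,i,j)$ with $i,j<n$. The points with first label $n$ form *grid $n$*.

Let $R(s,s')$ hold when the labels of $s$ and $s'$ have the form $(n,i,j)$ and $(n,j,j')$. Let $P_m$ be the union of the grids $n$ with $m\mid n$. Put $L=[<,R,P_1,P_2,\dots]$.

END OF CONSTRUCTION

Cut $\mathbb N$ after the last point of each grid. The structure is the ordered sum of the resulting segments, and $R$ relates only points in the same segment. For each $r$ we can compute $n_r$ such that all segments from the $n_r$th on are equivalent up to quantifier rank $r$ in the language $[<,R]$. This follows from the Ehrenfeucht–Fraïssé game for long finite orders: grid $n$ is interpreted in pairs from an $n$-element order, and the distances between grid points tend effectively to infinity.

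For a sentence of rank $r$ we may therefore replace all later segments by copies of segment $n_r$, keeping the rule for the $P_m$. The resulting structure is definable in Presburger arithmetic, effectively from finitely much of $Z$. Hence the theory of $L$ is recursive in $X$.

Next let $g$ be a bound, defined by a formula of rank $r$ whose predicates $P_m$ all have $m\mid p$. The rank $r+1$ types of the segments, in this finite language, are eventually periodic with period $p$. Suppose that $v=g(u)$ lies sufficiently many segments after $u$. Choose $v'$ lying $p$ segments after $v$ and having the same rank $r$ type within its segment. Sufficiently high powers of a word are equivalent up to rank $r$. So $(u,v')$ satisfies the defining formula too, which is impossible. Thus $g(u)$ is always at most $c$ segments after $u$, for some constant $c$. The first points of the grids in $P_{c+1}$ form a definable $g$-sparse set, and $L$ has scales.

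We now describe the QIM. Given a recursive $f$, it first asks whether $\{u:f(u)<f(u+1)\}$ is finite, whether this set is cofinite, and whether the range of $f$ is cofinite.

- If the set is finite, then $f$ is eventually constant. If both it and the range are cofinite, then eventually $f(u+1)=f(u)+1$. In these cases further queries locate the point from which the rule holds, and determine $f$.
- If the set is infinite and coinfinite, let $U$ be this set.
- Otherwise $f$ is eventually increasing with coinfinite range. Let $U$ be its range.

In the last two cases, $U$ is recursive, infinite and coinfinite, and queries can refer to it.

For a point $d$ with $R(d,d)$, consider the following finite directed graph. Its vertices are the points $e\le d$ in the grid of $d$ that satisfy $R(e,e)$. There is an edge from $e$ to $e'$ when
$$(\exists s\in U)\,[R(e,s)\wedge R(s,e')].$$
The same formula without the restriction to $U$ says that two diagonal points lie in the same grid. So these graphs are uniformly definable in queries.

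Every finite directed graph occurs among them. Indeed, any initial segment of $Z$ can be extended so that the points of a later grid fall inside or outside $U$ in any prescribed way. The strings that produce a given graph thus form a dense r.e. set, which $Z$ meets.

The QIM can therefore decide by one query whether a sentence holds in some finite directed graph. By Trakhtenbrot's theorem it can decide the halting problem. At stage $n$ it guesses the least program that halts and agrees with $f$ on $0,\dots,n$. These guesses converge to the least program for $f$. $\boxtimes$

## 7) Open questions

Does Theorem 1 hold for every decidable language containing $<$? A counterexample would have few gaps and no decidable extension with scales. On each infinite definable set it would also have a single family that shatters arbitrarily large and arbitrarily sparse finite subsets.

The symbols in Theorem 14 are not recursive. We do not know whether they can be made recursive while the theory remains low.
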